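\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Tight Oracle Complexity of Byzantine-Robust Finite-Sum Minimization at Polynomial Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Complexity of Byzantine-Robust Finite-Sum Minimization}
\institute{}
\maketitle

\begin{abstract}
A server minimizes a $\mu$-strongly convex average of $m$ convex $L$-smooth functions by requesting values and gradients of single summands. An omniscient adversary may replace any $k$ of the answers by arbitrary ones, where $k$ is known. Repeating every request defeats this adversary, but multiplies the cost by a factor of order $k$. We show that the true price is additive, and we determine it up to a constant factor. Let $\kappa=L/\mu$. If $2\le m\le\kappa\le m^p$ for a fixed $p$ and $\varepsilon\le\kappa^{-2}$, then the dimension-free complexity of reaching relative accuracy $\varepsilon$ with probability $2/3$ is
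\[
\Theta\big(\sqrt{m\kappa}\,\log(1/\varepsilon)+mk\big).
\]
Thus the optimal accelerated variance-reduced rate survives without even a logarithmic loss, and each false answer costs a constant number of passes over the data. The main tool is a cheap certificate for each summand, which lets the server audit the history of an accelerated method by rechecking only $\cO(m)$ answers. In the same range of parameters, if an adversary adaptively corrupts $B$ workers, at most a fixed fraction below one half, then $\cO(\sqrt{m\kappa}\log(1/\varepsilon)\log m+mB)$ evaluations suffice for all workers together.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\}
\end{equation}
in the setting of Fedin and Gorbunov \cite{FG}. A server delegates its computations to workers. Every worker can evaluate every summand, and some of the answers are chosen by an adversary. The summands are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. When all answers are correct and $\kappa\ge m$, accelerated variance-reduced methods need $\cO(\sqrt{m\kappa}\log(1/\varepsilon))$ evaluations \cite{Katyusha}, which is optimal for small $\varepsilon$ \cite{LZ,WS}.

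There are two standard ways to keep linear convergence under attack. The first combines variance reduction with robust aggregation, as in \algname{Byrd-SAGA} \cite{Wu}, \algname{Byz-VR-MARINA} \cite{Marina} and \algname{BR-LSVRG} \cite{FG}. Aggregation biases the update. For this reason the linear rate of \algname{BR-LSVRG} is proved only for batches that grow with $\kappa$, and accelerated methods are still more sensitive to errors \cite{DGN}. The second way replicates each computation until the attackers are outvoted \cite{Draco}. In both cases the cost of the attack is multiplied by a power of $\kappa$ and by $\log(1/\varepsilon)$. We ask how much of this cost is necessary.

\medskip\noindent\textbf{Contributions.} We answer this question for an oracle that returns values and gradients, in the range $2\le m\le\kappa\le m^p$ with $p$ arbitrary but fixed.
\begin{itemize}
\item We give a method that tolerates $k$ arbitrary false answers, for known $k$, and makes $\cO(\sqrt{m\kappa}\log(\kappa/\varepsilon)+mk)$ calls (Theorem~\ref{thm:upper}). The constant depends only on $p$. The false answers may come in bursts, so there need not be an honest majority at any given time.
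\item For $\varepsilon\le\kappa^{-2}$ we prove a matching lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). Its attack-free term is essentially known.
\item We bound the total work needed against a minority of $B$ adaptively corrupted workers, each of which may lie any number of times (Corollary~\ref{cor:workers}). The number $B$ enters only through an additive term $\cO(mB)$, which is optimal. The attack-free term gains a factor $\log m$.
\end{itemize}

\subsection{Technical Preliminaries}

\paragraph{Notation.} The norm is Euclidean, $[t]=\{1,\dots,t\}$, and $s_+=\max\{s,0\}$. The minimizer of $f$ is $x^*$. The \emph{tangent} of $f_j$ at $x$ is the affine function $u\mapsto f_j(x)+\ip{\nabla f_j(x)}{u-x}$. For a family indexed by $j\in[m]$, dropping the index denotes the average, for example $\ell=\frac1m\sum_j\ell_j$. The letters $C$ and $C_p$ stand for positive constants that may change from line to line. The first is absolute, and the second depends only on $p$.

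\paragraph{Byzantine oracle.} The server learns about the problem only through calls. The correct answer to the call $(j,x)$ is $(f_j(x),\nabla f_j(x))$, or equivalently the tangent of $f_j$ at $x$. Any other answer is a \emph{lie}.

\begin{definition}
A \emph{$k$-Byzantine oracle} tells at most $k$ lies during the whole run. Their times and contents are chosen adaptively by an adversary who knows the functions, the algorithm, the current call and all coins tossed so far.
\end{definition}

The server knows $m,L,\mu,k$ and a starting point $x^0$. A point $\widehat x$ is an \emph{$\varepsilon$-solution} if $f(\widehat x)-f(x^*)\le\varepsilon(f(x^0)-f(x^*))$. We write $\Ask_\tau$ for the operation that repeats a call $2\tau-1$ times and returns a most frequent answer. Its result is correct unless at least $\tau$ of these answers are lies.

\paragraph{Assumptions.} We use the main assumption of \cite{FG}. No bound on the variance or on the similarity of the summands is needed.

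\begin{assumption}\label{as:main}
Each $f_j:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

\subsection{Related Work}

The variance-reduced methods \cite{Wu,Marina,FG} need an honest majority in each iteration, and their rates are not accelerated. Gaucher, Dieuleveut and Hendrikx \cite{GDH} accelerate robust aggregation with heterogeneous data, when the fraction of attackers is small in terms of the condition number. Gradient codes recover every full gradient exactly. They use replication $2B+1$ \cite{Draco}, or $B+1$ if the server can compute a few gradients itself \cite{HMYB}, and they pay for it in every iteration.

A budget of lies is the classical model of the R\'enyi--Ulam game \cite{Rivest}. The closest published work on optimization that we know is by van Erven et al.\ \cite{vEr}. They show that $k$ arbitrary outliers add $\Theta(k)$ to the regret in online convex optimization, which does not give a linear rate. Corruptions in contextual search and convex optimization are treated in \cite{PPS}, and adversarial gradient errors of limited size in \cite{DGN,GVP,ST}.

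Several of our ingredients are borrowed. The base routine is \algname{MISO}/\algname{Finito} \cite{Mairal,Finito}. Accelerating it by warm-started proximal steps is the idea of \algname{Catalyst} \cite{Catalyst}, whose extra logarithm was removed by other means in \cite{Recapp}. Our momentum schedule is of the type used by \algname{OGM-G} and its proximal versions \cite{KF,LPR}. Geometrically decreasing regularization appears in \cite{AZH}. Rewinding comes from noisy search and interactive coding \cite{Feige,Schulman}, and committees come from Byzantine agreement \cite{Bracha}. The new ingredient is the use of per-summand certificates, together with an analysis of acceleration that remains valid when part of the data is false.

\section{Main Results}

Our method solves proximal subproblems recursively. A solver that withstands fewer than $\tau$ lies is run $\cO(b)$ times inside an accelerated scheme. The result is a solver for a subproblem whose regularization is $b^2$ times weaker, and it must withstand fewer than $b\tau$ lies. Each level of the recursion loses a constant factor, so $b$ has to be large.

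The difficulty is that an accelerated scheme relies on all of its past gradients. Protecting each of them against $b\tau$ lies costs $b$ times too much. We protect them only against $\tau$ lies, and accept that fewer than $b$ summands have a false history. For each summand we also maintain one tangent, its \emph{certificate}, which approximates the weighted average of that history. A true certificate limits the harm done by a false history. A summand has weight only $1/m$, so a coarse and cheap approximation is enough. This allows $b$ to be a power of $m$, and the recursion has $\cO(p)$ levels.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold and let $2\le m\le\kappa\le m^p$. For every integer $k\ge0$ and all $\varepsilon,\beta\in(0,1)$, there is an algorithm that makes at most
\[
C_p\Big(\sqrt{m\kappa}\,\log\frac{\kappa}{\varepsilon\beta}+mk\Big)
\]
calls to any $k$-Byzantine oracle and returns an $\varepsilon$-solution with probability at least $1-\beta$.
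\end{theorem}

If $\kappa<m$, the theorem can be applied with $\mu$ decreased to $L/m$. The proof occupies Sections~\ref{sec:base}--\ref{sec:proof}. Strong convexity of $f$ is used only in the last of them.

\subsection{Records, Tasks and the Base Solver}\label{sec:base}

A \emph{record} $R$ consists of points $y,w_1,\dots,w_m$, numbers $v_1,\dots,v_m$ and affine functions $\ell_1,\dots,\ell_m$. It makes $2m$ \emph{claims}: that $v_j=f_j(y)$, and that $\ell_j$ is the tangent of $f_j$ at $w_j$. The record is \emph{true} if all its claims are. Reading a record at given points with $\Ask_\tau$ takes at most $4m\tau$ calls.

A \emph{$\lambda$-quadratic} is a quadratic function with Hessian $\lambda I$. For a $\lambda$-quadratic $q$ and an affine function $a$, put
\[
\Gamma_q(R;a)=v+q(y)-\min_u\{a(u)+q(u)\}=v-a(y)+\frac{\|\nabla a+\nabla q(y)\|^2}{2\lambda},
\]
and let $\Gamma_q(R)=\Gamma_q(R;\ell)$. If $R$ is true, then $\ell\le f$, so $\Gamma_q(R)$ is an upper bound on $(f+q)(y)-\min(f+q)$. We say that $R$ \emph{solves} $(q,a)$ if
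\[
v\ge\ell(y)\qquad\text{and}\qquad\Gamma_q(R)\le\sigma\,\Gamma_q(R;a).
\]
Here $\sigma\in(0,1/16]$ is an absolute constant, fixed in Lemma~\ref{lem:phase}. The server can test these inequalities without calls, whether or not $R$ is true.

For $\tau\in\{1,2,4,\dots\}$ let $\lambda_\tau=2L/(m\tau^2)$. A \emph{task of size $\tau$} consists of a $\lambda_\tau$-quadratic $q$ and affine functions $a_1,\dots,a_m$. It is \emph{proper} if $a_j\le f_j$ for all $j$. An output $y,w_1,\dots,w_m$ is \emph{correct} if the true record at these points solves $(q,a)$.

The routine \algname{Base} handles tasks of size $1$ and has a parameter $\pi\in(0,1/2]$. It starts from $\ell_j=a_j$. To \emph{update} $j$, it computes $y=\arg\min(\ell+q)$ and replaces $\ell_j$ by the answer to $(j,y)$. It first updates $1,\dots,m$. It then updates $t$ independent uniform indices, where $t$ is uniform in $\{t_0,\dots,t_0+m-1\}$ and $t_0=\lceil2m\ln\frac2{\sigma\pi}\rceil$. It returns $y=\arg\min(\ell+q)$ and the last query point $w_j$ of each summand. All its coins are tossed when it receives the task. A run on a proper task is \emph{unlucky} if these coins would give an incorrect output in the absence of lies.

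\begin{lemma}\label{lem:base}
Given the past, a run of \algname{Base} is unlucky with probability at most $\pi$. For $m=1$ the routine is deterministic and never unlucky.
\end{lemma}
\begin{proof}
Suppose there are no lies. Each $h_j=f_j-\ell_j$ is nonnegative and $L$-smooth, so $\|\nabla h_j\|^2\le2Lh_j$. Updating $j$ therefore raises $\min(\ell+q)$ by
\[
\frac{h_j(y)}m-\frac{\|\nabla h_j(y)\|^2}{2\lambda_1m^2}\ge\frac{h_j(y)}{2m}.
\]
Let $\Delta_t=\min(f+q)-\min(\ell+q)$ and $\Gamma_t=f(y)-\ell(y)$ after $t$ random updates. Then $\Gamma_t\ge\Delta_t\ge0$ and $\EE[\Delta_t-\Delta_{t+1}]\ge\EE\Gamma_t/(2m)$. Put $\Delta=\min(f+q)-\min(a+q)\ge\Delta_0$. The true record $R$ at the output satisfies
\[
\EE\Gamma_q(R)=\frac1m\sum_{t=t_0}^{t_0+m-1}\EE\Gamma_t\le2\EE\Delta_{t_0}\le2e^{-t_0/(2m)}\Delta\le\sigma\pi\Delta .
\]
Since $\Delta\le\Gamma_q(R;a)$, Markov's inequality gives the first claim. For $m=1$ there is no randomness, and $\pi<1$ gives the second. \qed
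\end{proof}

A \emph{fault} is a lie or an unlucky run. A \emph{$\tau$-solver} is a routine that returns a correct output on every proper task of size $\tau$, provided that fewer than $\tau$ faults occur while it runs. Thus \algname{Base} is a $1$-solver. Every routine below is stopped, with an arbitrary output, when it reaches its stated budget. Bounds on the number of calls therefore hold unconditionally.

\subsection{Acceleration on Unverified Data}

Let $q$ be a $\lambda$-quadratic, $\Lambda\ge4\lambda$, $\rho=\Lambda-\lambda$ and $N\ge1$. For $0\le t\le N$ put $r_t=N+5-t$ and $A_t=1/(r_t(r_t+1))$. Let $\alpha_0=A_0$, and for $t\ge1$ let
\[
\alpha_t=A_t-A_{t-1}=\frac{2A_{t-1}}{r_t},\qquad\theta_t=\frac{r_t-3}{2A_{t-1}}.
\]
Given records $R^0,R^1,\dots$, define $S^0=0$ and
\begin{gather*}
g^t=\nabla\ell^t+\nabla q(y^t),\qquad S^t=S^{t-1}+\alpha_tg^t\quad(t\ge1),\\
q_t(u)=q(u)+\frac\rho2\Big\|u-y^{t-1}+\frac{\theta_t}\rho S^{t-1}\Big\|^2 .
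\end{gather*}
The $\Lambda$-quadratic $q_t$ depends only on the records before $R^t$. We call $R^0,\dots,R^N$ a \emph{phase for $q$} if $v^0\ge\ell^0(y^0)$ and, for all $t\in[N]$,
\begin{equation}\label{eq:phase}
R^t\text{ solves }(q_t,\ell^{t-1}),\qquad v^{t-1}\ge\ell^t(y^{t-1}),\qquad v^t\ge\ell^0(y^t).
\end{equation}
The records need not be true. Define
\[
\zeta=\sum_{t=0}^N\alpha_t\ell^t(y^N)-A_Nv^N,\qquad W=\max_{0\le t\le N}\big(v^0-\ell^t(y^0)\big)\ge0 .
\]
For true records $\zeta\le0$ by convexity. The next lemma shows that false data can harm a phase only through the single number $\zeta$.

\begin{lemma}\label{lem:phase}
There are absolute constants $\sigma\in(0,1/16]$ and $c_1,C_1>0$ such that every phase with
\begin{equation}\label{eq:defect}
\zeta\le c_1N^{-7}\sqrt{\Lambda W}\,\|y^N-y^0\|
\end{equation}
satisfies $\Gamma_q(R^N)\le C_1\Lambda\,\Gamma_q(R^0)/(\lambda N^2)$.
\end{lemma}
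\begin{proof}
Divide all functions and values by $\rho$. Then $\rho=1$, $\lambda\le1/3$ and $1\le\Lambda\le4/3$. Write
\begin{gather*}
F_t=v^t+q(y^t),\qquad\gamma_t=v^t-\ell^t(y^t)\ge0,\qquad\Gamma_0=\Gamma_q(R^0)\ge\gamma_0+\|g^0\|^2,\\
e^t=\nabla\ell^t+\nabla q_t(y^t),\qquad s^t=y^t-y^{t-1}=-\theta_tS^{t-1}-g^t+e^t .
\end{gather*}
Sums without limits run over $t\in[N]$. Put
\[
G^2=\sum A_{t-1}\|g^t\|^2,\quad Z^2=\sum A_{t-1}(\gamma_t+\|e^t\|^2),\quad E=G^2+Z^2+A_0\Gamma_0 .
\]
Note that $A_{t-1}\le A_t\le2A_{t-1}$. With $\xi_i=\sqrt{A_{i-1}}\|g^i\|$ we have $\|S^t\|/\sqrt{A_{t-1}}\le2\sum_{i=1}^t\xi_i/r_i$. The dual Hardy inequality \cite{HLP} states that $\sum_{r\ge1}(\sum_{r'\ge r}x_{r'}/r')^2\le4\sum_{r\ge1}x_r^2$. It gives
\begin{equation}\label{eq:hardy}
\sum\frac{\|S^{t-1}\|^2}{A_{t-1}}\le\sum\frac{\|S^t\|^2}{A_{t-1}}\le16G^2 .
\end{equation}

\emph{Step 1: the gradients.} Convexity of $q$ gives
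\begin{equation}\label{eq:cut}
(\ell^t+q)(u)\ge F_t-\gamma_t+\ip{g^t}{u-y^t}.
\end{equation}
Taking $u=y^{t-1}$ and using \eqref{eq:phase}, we get $F_t-F_{t-1}\le\gamma_t+\ip{g^t}{s^t}$. Also $\ell^0+q\ge F_0-\Gamma_0$ everywhere. Since $\zeta=\sum_{t=0}^N\alpha_t(\ell^t+q)(y^N)-A_NF_N$, inequality \eqref{eq:cut} at $u=y^N$ and summation by parts yield
\begin{align*}
\zeta&\ge-A_0\Gamma_0-\sum\alpha_t\gamma_t+\sum\ip{S^{t-1}}{s^t}-\sum A_{t-1}(F_t-F_{t-1})\\
&\ge-A_0\Gamma_0-\sum A_t\gamma_t+\sum\ip{S^{t-1}-A_{t-1}g^t}{s^t}.
\end{align*}
Let $K_t=r_t(r_t+1)(r_t+2)(r_t-5)/8$. Direct computation shows that
\[
K_N=0,\quad K_{t-1}=K_t+\theta_t,\quad2\alpha_tK_t=\theta_tA_{t-1}-1,\quad\alpha_t^2K_t\le A_{t-1}/2 .
\]
Consequently,
\begin{multline*}
\ip{S^{t-1}-A_{t-1}g^t}{-\theta_tS^{t-1}-g^t}\\
=(A_{t-1}-\alpha_t^2K_t)\|g^t\|^2+K_t\|S^t\|^2-K_{t-1}\|S^{t-1}\|^2,
\end{multline*}
and these terms sum to at least $G^2/2$. By \eqref{eq:hardy} and Cauchy--Schwarz, the terms containing $e^t$ sum to at least $-5GZ$. Hence
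\begin{equation}\label{eq:G}
G^2/2\le\zeta+A_0\Gamma_0+2Z^2+5GZ .
\end{equation}

\emph{Step 2: the errors.} Let $h^t=g^t-g^{t-1}$, so that $\nabla\ell^t-\nabla\ell^{t-1}=h^t-\lambda s^t$. The second condition in \eqref{eq:phase} gives
\[
v^t-\ell^{t-1}(y^t)\le\gamma_t+\gamma_{t-1}+\ip{h^t}{s^t}-\lambda\|s^t\|^2 .
\]
Moreover $\nabla\ell^{t-1}+\nabla q_t(y^t)=e^t-h^t+\lambda s^t$, and $\lambda^2\le\lambda$. The first condition in \eqref{eq:phase} therefore implies
\[
\gamma_t+\tfrac38\|e^t\|^2\le\sigma\big(\gamma_t+\gamma_{t-1}+\|e^t-h^t\|^2+\ip{h^t}{e^t-g^t}-\theta_t\ip{h^t}{S^{t-1}}\big).
\]
Multiply by $A_{t-1}$ and sum. The terms in the bracket other than the last contribute at most $CE$. For the last one, put $\omega_t=\theta_tA_{t-1}=(r_t-3)/2$ and $\omega_{N+1}=0$. Then $|\omega_{t+1}-\omega_t|\le1$ and $\omega_t\alpha_t\le A_{t-1}$, so summation by parts and \eqref{eq:hardy} give
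\[
-\sum\omega_t\ip{h^t}{S^{t-1}}=\sum\big((\omega_{t+1}-\omega_t)\ip{g^t}{S^t}+\omega_t\alpha_t\|g^t\|^2\big)\le5G^2 .
\]
Thus $Z^2\le C\sigma E$, with $C$ independent of $\sigma$. We fix $\sigma$ so small that this implies $Z^2\le(G^2+A_0\Gamma_0)/200$. Using $5GZ\le G^2/8+50Z^2$ in \eqref{eq:G}, we obtain
\begin{equation}\label{eq:E}
E\le C(A_0\Gamma_0+\zeta_+).
\end{equation}

\emph{Step 3: absorbing $\zeta$.} Each of $\|g^t\|^2$, $\|e^t\|^2$, $\gamma_t$ and $\Gamma_0$ is at most $CN^2E$. Also $\|S^t\|^2\le CE$ and $\theta_t\le CN^3$. It follows that $\|y^t-y^0\|\le CN^4\sqrt E$. The third condition in \eqref{eq:phase} gives $F_t\ge F_0-\Gamma_0$. So \eqref{eq:cut} at $u=y^0$ gives
\[
v^0-\ell^t(y^0)\le\Gamma_0+\gamma_t+\|g^t\|\,\|y^t-y^0\|\le CN^5E .
\]
Hence \eqref{eq:defect} implies $\zeta_+\le Cc_1E$. For small $c_1$, \eqref{eq:E} becomes $E\le C\Gamma_0/N^2$. Finally $A_{N-1}=1/42$, so $\Gamma_q(R^N)=\gamma_N+\|g^N\|^2/(2\lambda)\le21E/\lambda$. Undoing the scaling finishes the proof. \qed
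\end{proof}

We now join phases together. Let $b=2^I\ge2$, take a task $(q;a_1,\dots,a_m)$ of size $b\tau$, and set $\Lambda=\lambda_\tau$. With $x=\arg\min(a+q)$, define
\[
q^{(i)}(u)=-a(u)+\tfrac12\Lambda4^{-i}\|u-x\|^2,\qquad0\le i\le I .
\]
Then $q^{(I)}$ differs from $q$ by a constant. Fix an integer $C_2\ge\sqrt{40C_1/\sigma}$. A \emph{chain} is a record that solves $(q^{(0)},a)$, followed by $I$ phases. The $i$-th of these is a phase for $q^{(i)}$ with $N=C_22^i$. Its record $R^0$ is the last record produced before it, and its record $R^N$ is required to solve $(q^{(i)},a)$.

A chain has $H\le2C_2b$ records, and the last one solves $(q,a)$. Each record has its own task of size $\tau$. This task is $(q^{(0)};a_1,\dots,a_m)$ for the first record, and $(q_t;\ell_1^{t-1},\dots,\ell_m^{t-1})$ for the record $R^t$ of a phase. The next lemma says when the requirement at the end of a phase holds automatically.

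\begin{lemma}\label{lem:chain}
Let $a\le f$ and $i\in[I]$. Let $R^0,\dots,R^N$ be a phase for $q^{(i)}$ with $N=C_22^i$ that satisfies \eqref{eq:defect}. If $R^0$ and $R^N$ are true and $R^0$ solves $(q^{(i-1)},a)$, then $R^N$ solves $(q^{(i)},a)$.
\end{lemma}
\begin{proof}
Put $\lambda=\Lambda4^{-i}$, $P=f+q^{(i)}$, $P'=f+q^{(i-1)}$ and $\Gamma'=\Gamma_{q^{(i-1)}}(R^0)$. Since $f-a\ge0$, we have $2\lambda\|u-x\|^2\le P'(u)\le4P(u)$. The assumption on $R^0$ reads $\Gamma'\le\sigma P'(y^0)$. Together with $P'(y^0)-P'(y^N)\le\Gamma'$, it gives $P'(y^0)\le2P'(y^N)\le8P(y^N)$. As $\nabla q^{(i)}(u)=\nabla q^{(i-1)}(u)-3\lambda(u-x)$, we get
\[
\Gamma_{q^{(i)}}(R^0)\le8\Gamma'+9\lambda\|y^0-x\|^2\le5P'(y^0)\le40P(y^N).
\]
Lemma~\ref{lem:phase} now gives $\Gamma_{q^{(i)}}(R^N)\le\sigma P(y^N)=\sigma\Gamma_{q^{(i)}}(R^N;a)$. \qed
\end{proof}

The simplest way to build a chain verifies every record in full. It is too expensive for our theorem, but we will apply it to single summands.

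\begin{lemma}\label{lem:slow}
\emph{(i)} Let $b\ge2$ be a power of two. From a $\tau$-solver one obtains a $b\tau$-solver that runs it at most $Cb$ times and makes at most $Cmb^2\tau$ other calls.

\emph{(ii)} Let $m=1$ and $\eta>0$. For every power of two $\tau$ there is a deterministic $\tau$-solver that makes at most $C_\eta\tau^{1+\eta}$ calls, where $C_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
(i) Produce the records of a chain in order. For each one, run the $\tau$-solver on its task and read the record with $\Ask_{b\tau}$. Try again if the record does not solve its task. Allow $H+b$ attempts in total.

Suppose that the given task is proper and fewer than $b\tau$ faults occur. Then all records are true, all their tasks are proper, and fewer than $b$ attempts fail. Convexity gives the two inequalities in \eqref{eq:phase} and $\zeta\le0$. By Lemma~\ref{lem:chain}, the records form a chain.

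(ii) Start from \algname{Base} with $\pi=1/2$. By (i), the cost $T(\tau)$ obeys $T(b\tau)/(b\tau)\le C(T(\tau)/\tau+b)$, where $C\ge1$. Fix $b$ with $b^\eta\ge2C$, and use a smaller factor at the last level if necessary. Then $T(\tau)/\tau\le(2C)^{1+\log_b\tau}\max\{T(1),b\}\le C_\eta\tau^\eta$. \qed
\end{proof}

\subsection{Certificates and Rewinding}

An average of tangents cannot be checked by one call, but a single tangent can. The next lemma replaces a lower bound on each summand by a nearby tangent, at the cost of reading $\cO(1)$ records. What matters is that the error in the slope grows like $m^{7/8}$, a power of $m$ below one.

\begin{lemma}\label{lem:cert}
Let $p\ge1$ and let $\tau\le16m^p$ be a power of two. There is a deterministic routine with at most $C_pm\tau$ calls and the following property. Suppose it is given a point $x$, the values $f_j(x)$ and affine functions $a_j\le f_j$, and that fewer than $\tau$ lies occur. Then for every $j$ it returns a point and the tangent $\chi_j$ of $f_j$ at that point, such that
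\begin{equation}\label{eq:cert}
\chi_j(x)\ge a_j(x),\qquad\|\nabla\chi_j-\nabla a_j\|^2\le9m^{7/4}\lambda_\tau\big(f(x)-a(x)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $h_j=f_j(x)-a_j(x)\ge0$, with average $h$. Let $M$ be the power of two in $[m^{1/8},2m^{1/8})$. Call $j$ \emph{light} if $h_j\le\sqrt m\,h$, and \emph{heavy} otherwise. At most $\sqrt m$ indices are heavy, and always $h_j\le mh$. Set $\tau_j=\max\{1,\tau/M\}$ for light $j$ and $\tau_j=\tau M$ for heavy $j$. Put $\nu_j=2L/\tau_j^2$. Then $\nu_j\le4m^{5/4}\lambda_\tau$ for light $j$, and $\nu_j\le m^{3/4}\lambda_\tau$ for heavy $j$. In both cases $2\nu_jh_j\le8m^{7/4}\lambda_\tau h$.

Run the $\tau_j$-solver of Lemma~\ref{lem:slow}(ii) on the single function $f_j$, with the affine function $a_j$ and the quadratic $q=-a_j+\frac{\nu_j}2\|\cdot-x\|^2$. Use $\Ask_\tau$ to read the tangent $\chi_j$ at the returned point $w$. This reading is true. If the solver's output is correct, then $\min(\chi_j+q)\ge\min(a_j+q)=0$, that is,
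\begin{equation}\label{eq:test}
\chi_j(x)-a_j(x)\ge\|\nabla\chi_j-\nabla a_j\|^2/(2\nu_j).
\end{equation}
Repeat the attempt until \eqref{eq:test} holds. The left side of \eqref{eq:test} is at most $h_j$, so \eqref{eq:cert} follows.

To count the calls, take $\eta=1/(8p+8)$. Since $\tau_j\le32m^{p+1}$, we have $\tau_j^\eta\le2M$. An attempt therefore costs at most $C_p\tau$ for light $j$ and at most $C_p\tau M^2$ for heavy $j$. A failed attempt contains at least $\tau_j$ lies. So heavy attempts never fail, and light attempts fail at most $M$ times in total. The cost is at most $C_p\tau(m+M+\sqrt m\,M^2)\le C_pm\tau$. \qed
\end{proof}

Algorithm~\ref{alg:rewind} is a general backtracking procedure. It works on \emph{states}, starting from a root. It needs a rule that proposes a successor of a state, and a test, without calls, of whether the proposal is \emph{legal}. Each state designates some of its claims as \emph{live}, and the root has none. A state is \emph{sound} if its live claims are true. A round is \emph{clean} if it contains fewer than $\tau$ faults.

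\begin{algorithm}[t]
\caption{\algname{Rewind}$(H,U,\tau)$}\label{alg:rewind}
\begin{algorithmic}[1]
\STATE Put the root on an empty stack, at depth $0$
\FOR{$H+2U$ rounds}
\STATE Check every live claim of the top state with $\Ask_\tau$
\IF{some check contradicts its claim}
\STATE Pop the top state
\ELSIF{the top state has depth at least $H$}
\STATE Push a copy of the top state
\ELSE
\STATE Propose a successor of the top state, and push it if it is legal
\ENDIF
\ENDFOR
\STATE \textbf{Output:} the state at depth $H$ (anything, if there is none)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rewind}
Consider an execution of \algname{Rewind} with $H\ge1$ in which at most $U$ rounds are not clean. Suppose that every successor proposed from a sound state in a clean round is sound and legal. Then the final stack has a state at depth $H$, and this state is sound.
\end{lemma}
\begin{proof}
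Count the sound states on the stack minus the unsound ones, ignoring the root. A clean round pops an unsound state or pushes a sound one, so it raises the count by $1$. Any other round lowers it by at most $1$. The final count is thus at least $H$, and some sound state has depth at least $H$. All states at such depths are equal. \qed
\end{proof}

We can now remove the extra factor $b$ from Lemma~\ref{lem:slow}(i). Put $c_2=(c_1C_2^{-7})^{1/8}$.

\begin{proposition}\label{prop:lift}
Let $p\ge1$, and let $b$ and $\tau$ be powers of two with $\tau\le16m^p$ and $2\le b\le\max\{2,c_2m^{1/64}\}$. From a $\tau$-solver one obtains a $b\tau$-solver that runs it at most $Cb$ times, makes at most $C_pmb\tau$ other calls, and tosses no other coins.
\end{proposition}
\begin{proof}
For $b=2$ this is Lemma~\ref{lem:slow}(i), so let $b\le c_2m^{1/64}$. We build a chain with \algname{Rewind}$(H,b,\tau)$ and return the points of its last record.

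\emph{States.} A state is an initial segment of a chain, and the root is the empty segment. Each record $R^t$ of a phase comes with certificates $\chi_1^t,\dots,\chi_m^t$. The affine function $\chi_j^t$ is claimed to be the tangent of $f_j$ at a stored point. At the start of each phase we reset $\chi_j^0=\ell_j^0$.

\emph{Successors.} Run the $\tau$-solver on the task of the next record, and read the record with $\Ask_\tau$. If it is the record $R^t$ of a phase, form
\[
\widetilde\chi_j^t=\big(A_{t-1}\chi_j^{t-1}+\alpha_t\ell_j^t\big)/A_t .
\]
Obtain $\chi_j^t$ from Lemma~\ref{lem:cert}, applied to the point $y^0$, the values $v_j^0$ and the functions $\widetilde\chi_j^t$. The successor is legal if the new record meets its requirements in the definition of a chain and, within a phase, for all $j$,
\begin{equation}\label{eq:legal}
\chi_j^t(y^0)\ge\widetilde\chi_j^t(y^0),\qquad\|\nabla\chi_j^t-\nabla\widetilde\chi_j^t\|^2\le9m^{7/4}\Lambda\big(v^0-\widetilde\chi^t(y^0)\big).
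\end{equation}

\emph{Live claims.} If a state ends with $R^t$ and $0<t<N$, its live claims are those of $R^0$, of $R^t$ and of $\chi_1^t,\dots,\chi_m^t$. If it ends with the first record of the chain or the last record of a phase, they are the claims of that record. There are at most $5m$ live claims and $H+2b\le Cb$ rounds, which gives the stated cost.

\emph{Correctness.} Suppose that the task is proper and fewer than $b\tau$ faults occur. Then fewer than $b$ rounds are not clean. We verify the hypothesis of Lemma~\ref{lem:rewind}.

Consider a successor proposed from a sound state in a clean round. The task of the new record is proper, so the new record is true and solves its task. This is all that is needed for the first record of the chain. Within a phase, $R^0$, $R^{t-1}$ and $R^t$ are true, so \eqref{eq:phase} holds. The certificates $\chi_j^{t-1}$ are true as well, so $\widetilde\chi_j^t\le f_j$. By Lemma~\ref{lem:cert}, the new certificates are true and satisfy \eqref{eq:legal}.

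It remains to check the requirement at the end of a phase, when $t=N$. By Lemma~\ref{lem:chain} it suffices to prove \eqref{eq:defect}. The earlier records and certificates of the phase may be false, but they passed the tests \eqref{eq:phase} and \eqref{eq:legal}. Since $R^N$ is true, $\zeta$ is the average of the numbers
\[
\zeta_j=\sum_{t=0}^N\alpha_t\ell_j^t(y^N)-A_Nf_j(y^N).
\]
If $\ell_j^0,\dots,\ell_j^N$ are all true, then $\zeta_j\le0$. Each false reading takes at least $\tau$ lies, so this covers all but fewer than $b$ indices $j$.

For the remaining indices we use the certificates. By the first inequality in \eqref{eq:legal} and induction, $A_t\widetilde\chi^t(y^0)\ge\sum_{i=0}^t\alpha_i\ell^i(y^0)$. Hence $v^0-\widetilde\chi^t(y^0)\le W$. Put $V=\sqrt{\Lambda W}\|y^N-y^0\|$. The two inequalities in \eqref{eq:legal} now give
\[
A_t\chi_j^t(y^N)\ge A_{t-1}\chi_j^{t-1}(y^N)+\alpha_t\ell_j^t(y^N)-3A_tm^{7/8}V .
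\]
Sum over $t\in[N]$, and use $\sum_tA_t\le1/5$ and $\chi_j^0=\ell_j^0$. The last certificate is true, so $\chi_j^N(y^N)\le f_j(y^N)$. We obtain $\zeta_j\le m^{7/8}V$ for every $j$. Therefore
\[
\zeta\le bm^{-1/8}V\le c_1(C_2b)^{-7}V\le c_1N^{-7}V,
\]
which is \eqref{eq:defect}. By Lemma~\ref{lem:rewind}, the procedure ends with a chain whose last record is true. The output is therefore correct. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Let $\tau$ be the power of two in $[8\sqrt{\kappa/m},16\sqrt{\kappa/m})$ and let $\lambda=\lambda_\tau$. Then $\mu/128\le\lambda\le\mu/32$. Starting from \algname{Base}, apply Proposition~\ref{prop:lift} repeatedly until the size is $\tau$. Use the largest admissible $b$, except possibly at the last level. This $b$ satisfies $\log b\ge(\log m)/C$, so there are at most $Cp$ levels.

The resulting $\tau$-solver contains at most $Q\tau$ randomized runs of \algname{Base}, where $Q\ge1$ depends on $p$ but not on $\pi$. Choose $\pi=1/(200Q)$. The solver then makes at most $C_pm\tau$ calls.

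We apply \algname{Rewind} once more. A state is now a single record. The root is the true record with $y=w_1=\dots=w_m=x^0$, read with $\Ask_{k+1}$. In every other state all claims are live. Define
\[
\Psi(R)=v-\ell(y)+\|\nabla\ell\|^2/(2\lambda).
\]
To propose a successor $R'$ of $R$, run the $\tau$-solver on $(q;\ell_1,\dots,\ell_m)$ with $q=\frac\lambda2\|\cdot-y\|^2$, and read $R'$ with $\Ask_\tau$. It is legal if $\Psi(R')\le\Psi(R)/2$.

\emph{Clean rounds.} Let $R$ be true and let the round be clean. Then $R'$ is true and solves $(q,\ell)$. Write $\Psi=\Psi(R)=\Gamma_q(R)$ and $\Gamma'=\Gamma_q(R')$. Since $(f+q)(y')\le(f+q)(y)+\Gamma'$, we have $\Gamma'\le\sigma(\Gamma'+\Psi)$, and so $\Gamma'\le\Psi/8$. Both $y$ and $y'$ minimize the $\mu$-strongly convex function $f+q$ up to an error $\Psi$. Hence $\|y'-y\|^2\le8\Psi/\mu$, and
\[
\Psi(R')\le2\Gamma'+\lambda\|y'-y\|^2\le\Psi/2 .
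\]
So the successor is sound and legal.

\emph{Accuracy.} For a true record,
\[
f(y)-f(x^*)\le f(y)-\ell(x^*)\le\Psi(R)+\tfrac\lambda2\|y-x^*\|^2\le\Psi(R)+\tfrac1{32}\big(f(y)-f(x^*)\big),
\]
so $f(y)-f(x^*)\le2\Psi(R)$. At the root, $\Psi=\|\nabla f(x^0)\|^2/(2\lambda)\le128\kappa(f(x^0)-f(x^*))$. Take $H=\lceil\log_2(256\kappa/\varepsilon)\rceil$. Then the point $y$ of a sound state at depth $H$ is an $\varepsilon$-solution.

\emph{Rounds that are not clean.} Take $U=\lceil H+3k/\tau+2\ln(1/\beta)\rceil$. At most $2k/\tau$ rounds contain $\tau/2$ or more lies. Let $X$ count the rounds that contain $\tau/2$ or more unlucky runs. By Lemma~\ref{lem:base} and Markov's inequality, each round has this property with conditional probability at most $2\pi Q=1/100$. Thus $\EE e^X\le e^{(H+2U)/50}$. With probability at least $1-\beta$, the number of rounds that are not clean is therefore at most
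\[
2k/\tau+(H+2U)/50+\ln(1/\beta)\le U,
\]
and Lemma~\ref{lem:rewind} applies. The number of calls is at most $4m(k+1)+C_pm\tau(H+2U)$. Since $m\tau\le16\sqrt{m\kappa}$, this is the claimed bound. \qed

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $2\le m\le\kappa$, $0<\varepsilon\le\kappa^{-2}$ and $k\ge0$. Suppose that a randomized algorithm makes at most $T$ calls and returns an $\varepsilon$-solution with probability at least $2/3$, in every dimension, for every problem satisfying Assumption~\ref{as:main} and every $k$-Byzantine oracle. Then
\[
T\ge m(k+1)/3\qquad\text{and}\qquad T\ge\sqrt{m\kappa}\,\ln(1/\varepsilon)/C .
\]
\end{theorem}
\begin{proof}
Let $d=1$, $x^0=0$ and $f_j(x)=\frac\mu2(x-1)^2$ for all $j$. Every $\varepsilon$-solution is positive. In a run without lies, some summand $f_i$ receives at most $T/m$ calls in expectation. So with probability at least $2/3-T/(m(k+1))$, the output is positive and $f_i$ receives at most $k$ calls.

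Now add $2m\mu x$ to $f_i$. Then $f(x)=\frac\mu2(x+1)^2$, and every $\varepsilon$-solution is negative. The adversary answers the first $k$ calls to $f_i$ as in the first problem. On the event above the two runs coincide, and the algorithm fails. Hence $2/3-T/(m(k+1))\le1/3$, which is the first bound.

The second bound needs no lies and is essentially due to \cite{LZ,WS}. Appendix~\ref{app:lower} proves it in the present form, which allows unbounded queries and a constant probability of failure. \qed
\end{proof}

For fixed $p$, $2\le m\le\kappa\le m^p$ and $\varepsilon\le\kappa^{-2}$, the two theorems show that the complexity is $\Theta(\sqrt{m\kappa}\log(1/\varepsilon)+mk)$. The attack-free complexity is thus preserved up to a constant exactly when $k=\cO(\sqrt{\kappa/m}\log(1/\varepsilon))$. Equivalently, a fraction of order $1/m$ of all answers may be false at the optimal rate, while no method tolerates a fraction $3/m$ at any rate.

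\subsection{Byzantine Workers}

We return to a system of $n$ workers. The server assigns each call to a worker. The adversary may corrupt up to $B$ workers during the run, even after seeing the calls assigned to them. A corrupted worker may lie any number of times.

\begin{corollary}\label{cor:workers}
Under the assumptions of Theorem~\ref{thm:upper}, let $1\le B\le\delta n$ with $\delta<1/2$. An $\varepsilon$-solution can be found with probability at least $1-\beta$ using
\begin{equation}\label{eq:work}
\cO\Big(\sqrt{m\kappa}\,\log\frac\kappa{\varepsilon\beta}\,\log m+mB\Big)
\end{equation}
calls over all workers together, with a constant that depends only on $p$ and $\delta$. For $\beta\le1/3$, every algorithm needs at least $m(B+1)/3$ calls.
\end{corollary}
\begin{proof}
Use only $n'=\min\{n,3B\}$ workers. At most a fraction $\delta'=\max\{\delta,1/3\}$ of them is ever corrupted. Put
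\[
k=\Big\lceil\sqrt{\kappa/m}\,\log\frac\kappa{\varepsilon\beta}\Big\rceil+\Big\lceil\frac{n'}{\log_2m}\Big\rceil .
\]
With this $k$, the method of Theorem~\ref{thm:upper} makes $T\le C_pmk$ calls. Give each call to a committee of $s$ workers, drawn independently and uniformly with replacement, and use the majority answer.

Fix a set of at most $B$ workers. By Hoeffding's inequality, it holds at least half the seats of a given committee with probability at most $\varpi=\exp(-2s(1/2-\delta')^2)$. Some $s=\cO(\log m)$ gives $eT\varpi/k\le1/m$. The probability that this happens in $k$ or more committees is then at most $(eT\varpi/k)^k\le m^{-k}<2^{-n'}$. By a union bound, there is a schedule in which every such set spoils fewer than $k$ committees. This fixed schedule implements a $k$-Byzantine oracle, and its cost $sT$ obeys \eqref{eq:work}.

For the lower bound, repeat the first argument of Theorem~\ref{thm:lower}, which needs only $\varepsilon<1$. The adversary corrupts the workers that receive the first $B$ calls to $f_i$. \qed
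\end{proof}

For comparison, the bound reported in \cite{FG} for \algname{BR-LSVRG} with a $(\delta,c)$-robust aggregator, summed over the workers, is
\[
\cO\Big(n\big(m+\kappa+\kappa^2\sqrt{c\delta}+\kappa\sqrt{c\delta m}\big)\log\frac1\varepsilon\Big).
\]
The bound for \algname{Byz-VR-MARINA} quoted there also sums to at least $n(m+\kappa)\log(1/\varepsilon)$. Replicating an optimal method costs order $B\sqrt{m\kappa}\log(1/\varepsilon)$. In \eqref{eq:work}, the term that depends on $B$ has the order of a \emph{single} replicated full gradient.

Two points qualify this comparison. First, the aggregation-based methods use no function values and send one vector per batch, whereas our server receives individual answers. Second, they are analyzed for a set of attackers fixed in advance. Against that weaker adversary, fresh random committees of logarithmic size already protect every call with high probability, and the term $mB$ is unnecessary.

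\section{Discussion}

For smooth strongly convex finite sums with convex summands, $2\le m\le\kappa\le m^p$ and $\varepsilon\le\kappa^{-2}$, we have determined the cost of arbitrary false answers up to a factor that depends only on $p$. It is $\Theta(m)$ calls per lie, added to the optimal attack-free complexity. The finite-sum structure explains both sides of the result. It lets the adversary hide in one summand, and it lets the server certify each summand coarsely.

The result concerns oracle complexity only. The constants are very large, the number of communication rounds is not optimized, and we report no experiments. Our proof does not give a constant-factor bound when $\kappa$ is superpolynomial in $m$, or for an oracle without function values. We also do not know whether the factor $\log m$ in \eqref{eq:work} is needed.

\appendix
\section{The Attack-Free Lower Bound}\label{app:lower}

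We prove the second bound of Theorem~\ref{thm:lower}. The construction combines Nesterov's tridiagonal quadratic \cite{Nesterov}, the separable sum of \cite{LZ} and the insensitive zone of \cite{WS}. Put
\[
\nu=1400m/\kappa,\qquad\varrho=\max\{1,\nu^{-1/2}\},\qquad N=\lfloor\ln(1/\varepsilon)/(4\sqrt\nu)\rfloor .
\]
We show that $T>mN/2$. Together with $T\ge m/3$, this gives $T\ge m(N+1)/5$, as required. We may assume $N\ge1$.

\paragraph{The functions.} Write $x=(x_1,\dots,x_m)$ and take $x^0=0$. Each block $x_j$ consists of $N$ groups of $D$ coordinates. In each group, choose one hidden coordinate uniformly and independently. Let $z_1,\dots,z_N$ be the values of the hidden coordinates of $x_j$, and let $z_0=1$. For a small $\gamma>0$ define
\[
h_j(x_j)=\frac12\sum_{i=1}^N(z_{i-1}-z_i-2\gamma)_+^2 .
\]
This function is convex and $4$-smooth, $0\le h_j(x_j)\le1+2\|x_j\|^2$, and $\|\nabla h_j(0)\|\le1$. Let $r(x_j)=3\|x_j\|^2-4\varrho^2$. Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. Set
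\[
\widetilde h_j=h_j+\varrho^2\psi\big((r-h_j)/\varrho^2\big)\ge h_j .
\]
This is a convex nondecreasing function of the pair $(h_j,r)$, so it is convex. It equals $h_j$ when $\|x_j\|\le\varrho$, and it equals $r-\varrho^2/2$ when $\|x_j\|^2\ge6\varrho^2$. Its gradient is $(1-\psi')\nabla h_j+\psi'\nabla r$, and $\|\nabla r-\nabla h_j\|\le26\varrho$ when $\|x_j\|^2\le6\varrho^2$. Hence it is $700$-smooth. The functions
\[
f_j(x)=\frac L{1400}\widetilde h_j(x_j)+\frac\mu2\|x\|^2
\]
satisfy Assumption~\ref{as:main}, because $\mu\le L/2$. Their average is a multiple of $\sum_j\Phi_j(x_j)$, where $\Phi_j=\widetilde h_j+\frac\nu2\|\cdot\|^2$.

\paragraph{The minimizer.} The minimizer of $h_j+\frac\nu2\|\cdot\|^2$ has norm at most $\varrho$, since $h_j(0)\le1/2$. So it also minimizes $\Phi_j$, and $\Phi_j(0)-\min\Phi_j\le1/2$. For $\gamma=0$ its hidden coordinates are
\[
z_i^*=\frac{\cosh((N+\frac12-i)\omega)}{\cosh((N+\frac12)\omega)},\qquad2\cosh\omega=2+\nu,\quad\omega>0 .
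\]
As $\omega\le\sqrt\nu$, we have $z_N^*\ge e^{-N\omega}\ge\varepsilon^{1/4}$. By continuity we can fix $\gamma>0$, independent of $D$, such that $z_N^*-\gamma\ge\varepsilon^{1/4}/2$. Strong convexity then gives
\begin{equation}\label{eq:block}
\Phi_j(x_j)-\min\Phi_j\ge\nu\sqrt\varepsilon/8\quad\text{if }|z_N|\le\gamma\text{ or }\|x_j\|^2>6\varrho^2 .
\end{equation}

\paragraph{Hiding the coordinates.} Run the algorithm with a modified oracle, which answers the $t$-th call to $f_j$ using only the first $t$ terms of $h_j$. That answer is correct if $\|x_j\|^2>6\varrho^2$, and also if $|z_i|\le\gamma$ for all $i\ge t$. The $t$-th call to $f_j$ is chosen before the hidden coordinates of index $i\ge t$ in block $j$ have been used. Likewise, if $f_j$ receives fewer than $N$ calls, the output is chosen before the $N$-th one has been used.

A vector of squared norm at most $6\varrho^2$ has at most $6\varrho^2/\gamma^2$ coordinates larger than $\gamma$ in absolute value. For large $D$, a union bound therefore shows that the following holds with probability at least $0.9$. All answers are correct, so the run coincides with the true run. Moreover, the output meets the condition in \eqref{eq:block} in every block that received fewer than $N$ calls.

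If $T\le mN/2$, at least half of the blocks are of this kind. The relative error is then at least $\nu\sqrt\varepsilon/8>\sqrt\varepsilon/\kappa\ge\varepsilon$. So for some fixed choice of the hidden coordinates the algorithm fails with probability at least $0.9$, a contradiction. \qed

\end{document}
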